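# Compositional Planning Against a Deadline: Incompressible Plans and Hardness of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated composition of models solves a deterministic planning problem with horizon $H$ in $O(\log H)$ rounds. We show that this speed-up fails for stochastic problems with a deadline, even if only a very rough solution is required. First, we exhibit Markov decision processes (MDPs) with polylogarithmically many states in which any plan built from products and row selections of models needs $\Omega(H)$ products to succeed with constant probability. Our main theorem applies to all algorithms. Given an explicit, fully observed MDP and a horizon $H$ in binary, it is PSPACE-complete to decide whether the best probability of occupying a goal state at step $H$ is at least $1-\varepsilon$ or at most $\varepsilon$, for every fixed $0<\varepsilon<1/2$. The proof turns the time remaining into a memory that a small MDP can write and verify. Finally, for total reward with rewards in $[0,1]$, approximation within $H^{1-\delta}$ is PSPACE-hard for every fixed $\delta>0$, even when the only cycles are self-loops.

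## 1 Introduction

A long plan need not have a long description. In a deterministic problem, the best route of $2h$ steps between two states consists of two best routes of $h$ steps. A few rounds of composition therefore find a plan of exponential length (Papadimitriou & Tsitsiklis, 1987). A Markov chain can be advanced just as quickly by squaring its transition matrix.

Silver and Ciosek (2012) brought these ideas together. Their algorithm multiplies option models, selects the best row for each state, and uses the results as new planning operators. On stochastic benchmarks its iteration count grew polynomially where that of value iteration grew exponentially. The same aim, a cost logarithmic in the horizon, motivates divide-and-conquer methods in reinforcement learning (Jurgenson et al., 2020; Park et al., 2025).

Without a deadline, short compositions always exist, because an optimal stationary policy can be squared. With a deadline, the best action depends on the time remaining. Composition still works if there is choice but no chance, or chance but no choice. In this paper we ask whether it works, even approximately, when there are both. Equivalently, can the outcome of $H$ steps of value iteration be approximated in time polynomial in $\log H$?

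We give three negative answers, all for explicit MDPs with the horizon in binary.

- Composed plans may need $\Omega(H)$ products, which is what value iteration uses (Theorem 1). This is unconditional.
- It is PSPACE-complete to distinguish near-certain success from near-certain failure, where success means occupying a goal state exactly at the deadline (Theorem 2).
- For total reward, even an additive error of $H^{1-\delta}$ is PSPACE-hard to achieve (Theorem 3). This result uses no periodic behaviour.

Several parts of this question have been studied before. First, Papadimitriou and Tsitsiklis (1987) raised the complexity of the binary-horizon problem; see also Littman et al. (1995). Tseng (1990) obtained a logarithmic dependence on $H$ under contraction assumptions, such as a fixed discount factor. Second, Balaji et al. (2019) proved that finding an exactly optimal action is EXPTIME-complete. This is the closest earlier result. It cannot extend to approximation unless EXPTIME equals PSPACE, and it leaves room for an efficient approximation algorithm. Third, Doyen et al. (2014) proved PSPACE-completeness of deciding whether the goal can be occupied with probability exactly one at some step. That result has no constant gap between its two cases. Finally, approximation is known to be hard when the state space is described succinctly or is partially observed (Condon et al., 1997; Lusena et al., 2001). There, the hard computation is stored in an exponentially large set of states or histories.

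In our setting the only large object is the clock, and the dynamics do not depend on it. Cycles of prime length are a familiar way to inspect a counter (Stockmeyer & Meyer, 1973; Göller & Lohrey, 2010). However, one run can check only a few residues, so checking a long computation in this way loses the gap. Our main new tool is a test for divisibility by an exponentially large number that inspects the clock only twice, each time with a small modulus.

## 2 Background

An MDP has $n$ states, and a transition matrix $P^a$ and reward vector $R^a$ for each action $a$. These are rational, listed explicitly, and independent of time. There is no discounting. A *deadline problem* adds a start state $s_0$, a terminal value function $G$, and a horizon $H$ written in binary. With $t$ steps remaining, the optimal value is given by value iteration,

$$V_0=G,\qquad V_{t+1}(s)=\max_a\Big(R^a_s+\sum_{s'}P^a_{ss'}V_t(s')\Big).\tag{1}$$

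This is the optimum over policies that may use both $t$ and the entire history.

In a *goal problem*, all rewards are zero and $G$ is the indicator of a set of goal states. Then $V_H(s_0)$ is the best probability of occupying a goal state at step $H$. In a *reward problem*, $G=0$ and all rewards lie in $[0,1]$.

Both values can be approximated within any given $\varepsilon$ in polynomial space. We iterate Equation 1 and round to multiples of $\varepsilon/H$. The update is non-expansive in the maximum norm, so the rounding errors total at most $\varepsilon$. Only hardness therefore needs proof below.

We use one counting fact, a form of the Johnson bound; compare Goldreich et al. (2000). All logarithms are base two. Proofs of all numbered results are in the supplementary material that follows the references.

**Lemma 1.** *Let $k$ be a positive integer and $m>2k^2\Lambda$. Suppose each set in a list of subsets of $\{1,\dots,m\}$ has at least $m/k$ elements, and any two share at most $\Lambda$. Then the list has fewer than $2k$ members.*

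## 3 Composed Plans

An option model records the expected reward and the outcome distribution of a behaviour, with one row for each initial state (Sutton et al., 1999). A *composed plan* is a finite list of models, each of one of four kinds:

- an action model $\mathbf A_a$, which executes action $a$;
- the identity $\mathbf I$, which terminates at once;
- a *product* $\mathbf{XY}$ of earlier models, which executes $\mathbf X$ and then $\mathbf Y$;
- a *selection*, which executes an earlier model chosen as a function of the current state.

Selections include argmax models for arbitrary subgoals, and deterministic termination decisions. Products and selections are the operations used by option-option model iteration (Silver & Ciosek, 2012). The depth is unrestricted, and the duration of a model may depend on the outcomes of its actions.

The last model in the list is executed from $s_0$ and cut off after $H$ steps. It fails if it terminates earlier. Value iteration gives an optimal composed plan with fewer than $H$ products.

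We show that this is the best possible, using an *alarm problem*. The agent waits in an idle state. At each step, with probability $1/H$, an alarm moves it to one of $m$ query states, chosen uniformly. Query $i$ has its own prime $p_i$. The agent answers by choosing a position $r\in\mathbb Z_{p_i}$ on a cycle of length $p_i$. The position then decreases by one at each step, and position zero is a goal. The agent succeeds precisely when its answer matches the time remaining modulo $p_i$.

**Theorem 1.** *Fix $0<\varepsilon\le1/2$. For every $H\ge4$ there is a goal problem with $O(\log^2H\,\log\log H)$ states and $V_H(s_0)\ge1/2$, in which every composed plan that succeeds with probability at least $\varepsilon$ contains at least $\varepsilon^3H/200-1$ products.*

No choice of subgoals can avoid this bound. However, the alarm problem is easy for a planner that can do arithmetic on $t$. We next construct problems that are hard for any planner.

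## 4 The Clock as a Memory

We proceed in stages: reading small residues of the clock, moving the clock, testing divisibility by a large number, and finally storing a debate.

### 4.1 Reading Residues

A *clock MDP* has some designated *reading states*. Each has a modulus $m$, and its transition probabilities may depend on $t\bmod m$, with one row listed for each residue. There are absorbing accepting and rejecting states. The value is the best probability of acceptance by the deadline.

**Lemma 2.** *Fix a constant $c$. A clock MDP in which every path visits reading states at most $c$ times can be converted in polynomial time into a goal problem with the same horizon and value.*

The agent announces each residue, and the deadline exposes any false announcement.

### 4.2 Pauses and Delays

Let $k\ge16$ be a power of two. For a positive integer $W$, let $\alpha$ be the power of two with $1/(2kW)<\alpha\le1/(kW)$.

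A *pause of scale $W$* is a state with two actions. One proceeds to the next stage. The other rejects with probability $\alpha$, and otherwise stays.

A *delay of scale $W$* is a state with one action. It proceeds with probability $\alpha$, and otherwise stays.

A pause or delay *overruns* if it is still in progress after $k^2W$ steps.

**Lemma 3.**

*(a) Under any policy, a pause or delay overruns with probability at most $1/k$.*

*(b) The agent can make a pause last any chosen number of steps in $\{1,\dots,W\}$, with rejection probability at most $1/k$.*

*(c) The duration of a delay takes each value modulo $W$ with probability at least $(1-1/k)/W$.*

### 4.3 Testing Divisibility

Given a positive integer $U$, choose sets of primes $\mathcal Q$ and $\mathcal P$ and a horizon $H$, in the order shown:

$$|\mathcal Q|>2k^2\log(k^2U+2),\qquad Q=\prod_{q\in\mathcal Q}q,\qquad H=QU,\qquad|\mathcal P|\ge4k^2\log H.\tag{2}$$

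Each set consists of the smallest primes, and its size is the least power of two allowed. All these primes are polynomial in $k$ and $\log U$. Also $Q\ge2^{|\mathcal Q|}\ge2(k^2U+4)$.

Let $M<H$ be a multiple of $Q$. We wish to test whether $t=u(M+1)$ for some integer $u$. The quotient $u$ is too large to store in the state. Instead, the agent demonstrates it by letting exactly $u$ steps pass, which brings the clock to $uM$. The *test for $M$* has five stages. Each takes one step, apart from the pause.

1. Draw $p$ uniformly from $\mathcal P$.
2. Read the current time $t$ modulo $p$.
3. Run a pause of scale $U$.
4. Draw $q$ uniformly from $\mathcal Q$.
5. Read the current time $t'$ modulo $pq$. Reject unless

$$q\mid t'\qquad\text{and}\qquad tM\equiv t'(M+1)\pmod p.\tag{3}$$

The agent knows $p$ during the pause, so it could satisfy the second condition by choosing when to stop. The first condition prevents this. It leaves only a few useful stopping times, and these are determined before $p$ is drawn.

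**Lemma 4.** *Suppose the time at stage 2 satisfies $H/2\le t\le H$.*

*(a) If $t=u(M+1)$ for an integer $u\ge3$, the agent can pass without overrun with probability at least $1-1/k$.*

*(b) If $M+1$ does not divide $t$, every policy passes without overrun with probability at most $2/k$.*

### 4.4 Storing a Debate

A *debate* is a sequence of bits $x_1,\dots,x_N$, chosen in order and in full view. Each position belongs either to a prover, who chooses the bit, or to nature, who tosses a fair coin. A predicate is then drawn uniformly from an explicit list. The value of the debate is the prover's best probability of satisfying that predicate. We use the following published result.

**Debate theorem** (Condon et al., 1997). *For every language in PSPACE and every $\eta>0$, there are a constant $c$ and a polynomial-time map from inputs to debates with these properties. Each predicate depends on at most $c$ bits. The number of predicates is a power of two. The value is at least $1-\eta$ for inputs in the language, and at most $\eta$ for all other inputs.*

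This is their characterisation of PSPACE by debates against a random player, checked with logarithmically many coins and constantly many queries. Each outcome of the checker's coins gives one predicate. A constant number of successive repetitions reduces the error to $\eta$.

We store bit $j$ in the phase of the clock with respect to a period $T_j$. Set $b=16k^3$ and $U=b^{N+2}$, choose $Q$ and $H$ by Equation 2, and define

$$T_j=Q\,b^{N+2-j},\qquad0\le j\le N+1.\tag{4}$$

Thus $T_0=H$, and every $T_j$ is a multiple of both $Q$ and $b$. The clock MDP has three parts.

**Writing.** For $j=1,\dots,N$, run a pause of scale $T_j$ if bit $j$ belongs to the prover, and a delay of scale $T_j$ otherwise. Let $t_j$ be the time remaining afterwards. The *written phase* is $\theta_j=(t_j\bmod T_j)/T_j$. The *written bit* $x_j$ is 0 if $\theta_j<1/2$, and 1 otherwise. Neither is stored in the state.

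**Reading.** Draw a predicate, which takes one step. Process the bits on which it depends in decreasing order of $j$. For each, set $M=T_{j+1}$, run a pause of scale $M+1$, and run the test for $M$. In stage 2 of the test use modulus $pb$, so as to obtain $\theta=(t\bmod b)/b$ as well. Reject if $\theta$ is within $1/k$ of $0$ or $1/2$ on the circle $\mathbb R/\mathbb Z$. Otherwise record 0 if $\theta<1/2$, and 1 if $\theta>1/2$.

**Deciding.** Accept if the recorded bits satisfy the predicate.

Between the writing and the reading of bit $j$, every wait has a much smaller scale than $T_j$. The bit therefore survives until it is needed. This gives our main result.

**Theorem 2.** *Fix $0<\varepsilon<1/2$. Given a goal problem with $H$ in binary, it is PSPACE-complete to distinguish $V_H(s_0)\ge1-\varepsilon$ from $V_H(s_0)\le\varepsilon$. This holds even with at most two actions per state and all transition probabilities in $\{0,1/2,1\}$.*

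The constant estimate $1/2$ has error at most $1/2$. Unless P equals PSPACE, no polynomial-time algorithm guarantees any smaller constant error.

Choosing a good first action is also hard: offer the agent either this problem or a fair coin toss between an absorbing goal and an absorbing failure. Hardness also holds for the $H$th iterate of discounted value iteration when the discount factor is part of the input, since $\gamma=1-\varepsilon/H$ changes the value by at most $\varepsilon$.

Furthermore, good policies need not have small descriptions, even when they can do arithmetic on the clock.

**Corollary 1.** *Fix $0<\varepsilon<1/4$. Suppose every goal problem of value at least $1-\varepsilon$ has a deterministic policy $(s,t)\mapsto a$ that succeeds with probability at least $2\varepsilon$ and is computed by a Boolean circuit of size polynomial in the input length. Then $\mathrm{PSPACE}=\Sigma_3^p$, and the polynomial hierarchy collapses.*

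## 5 Total Reward

The previous constructions rely on cycles and exact timing. We now remove both, by viewing value iteration as a network that processes signals.

A *signal* is a real function of the integer $t$ that vanishes for $t\le0$. Given an integer $L$, the two input signals are $1$ and $t/L$ for $t\ge1$. An acyclic *network* forms further signals by three kinds of gate:

- rational linear combinations;
- positive parts, $y_+=\max(y,0)$;
- moving averages with a rate $\alpha$, defined by $z(t)=(1-\alpha)z(t-1)+\alpha y(t)$.

By inserting identity gates, we arrange the network in layers, with the inputs in layer zero. Each gate reads only the preceding layer. Let the integer $C\ge1$ bound the sum of the absolute coefficients in every linear gate.

An MDP cannot subtract values, so we represent a signal by the difference between two states. Balaji et al. (2019) eliminate subtraction in a related way. Their construction loses scale at every time step. Ours loses scale only once per layer, and there are polynomially many layers.

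**Lemma 5.** *For any integer $1\le S\le L$, a network can be converted in polynomial time into an MDP with $G=0$ and states $y^+,y^-$ for each signal $y$, such that for $y$ in layer $i$ and all $t\ge0$,*

$$V_t(y^+)-V_t(y^-)=S\,C^{-i}\,y(t-i).\tag{5}$$

*There are at most two actions per state, and the only cycles are self-loops. One state pays $S$ once. All other rewards lie in $[0,1]$.*

We use such a network to evaluate a game tree of exponential size. As $t$ increases, the network passes through all the leaves. One moving average for each level remembers the values of two children long enough to combine them.

**Theorem 3.** *Fix $0<\delta<1$. Consider reward problems with $H$ in binary, at most two actions per state, and no cycles other than self-loops. It is PSPACE-complete to decide which of two initial actions is better, given that their optimal values differ by more than $2H^{1-\delta}$. Consequently, approximating $V_H$ at a given state within $H^{1-\delta}$ is PSPACE-hard.*

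| Problem with binary horizon | Accuracy | Complexity |
|---|---|---|
| Deterministic | exact | polynomial (Papadimitriou & Tsitsiklis, 1987) |
| Stochastic | exact | EXPTIME-complete (Balaji et al., 2019) |
| Stochastic, goal at step $H$ | $1-\varepsilon$ versus $\varepsilon$ | PSPACE-complete (Theorem 2) |
| Stochastic, rewards in $[0,1]$ | additive $H^{1-\delta}$ | PSPACE-complete (Theorem 3) |

Table 1. Summary of the complexity of planning to a deadline.

## 6 Conclusion

Composition makes the cost of a deadline logarithmic when an MDP has only choice or only chance. We have shown that with both, composed plans may need linearly many products, and even coarse approximation is PSPACE-complete. The reason is that the time remaining holds $\log H$ bits, which a small MDP can use as a memory.

These are worst-case results for finite horizons. They do not apply to infinite-horizon discounted problems, which linear programming solves in polynomial time. The constant gap in Theorem 2 concerns a goal occupied at the deadline, and we do not claim it for a goal reached at any earlier time. For the two criteria studied here, efficient compositional planning must exploit more than a small, stationary and fully observed model.

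## Supplementary Material

### A Composed Plans

**Proof of Lemma 1.** The union of $2k$ such sets would have at least $2m-\binom{2k}{2}\Lambda\ge2m-2k^2\Lambda>m$ elements. ∎

**Proof of Theorem 1.** Set $W=\lceil4/\varepsilon\rceil$ and $m=\lfloor2W^2\log H\rfloor+1$. Use the alarm problem with the first $m$ primes that are at least $W$. It has $O(m^2\log m)$ states.

If the alarm rings on step $h\le H-1$, the correct answer to query $i$ is $H-h-1$ modulo $p_i$. The optimal value is therefore $1-(1-1/H)^{H-1}\ge1/2$.

Consider a plan with $K$ products. We adapt the substring-counting argument for grammars (Charikar et al., 2005). Expand the execution in which the alarm never rings into a finite binary tree, resolving each selection at the idle state. The internal nodes are products. The leaves are identities or actions, and we number the action leaves $1,2,\dots$ in order. Every node starts in the idle state, so its subtree is determined by its product.

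Suppose the alarm instead rings at action leaf $h$, with query $i$. The pending models are the right factors of those ancestors that have $h$ in their left subtree. They are executed from the lowest ancestor upwards. The first of them to take an action supplies the answer, and we call its ancestor the *responder*. The answer depends only on $i$ and the responder's product. If there is no responder, the plan fails.

Split the first $H$ action leaves, or all of them if there are fewer, into blocks of $W$ consecutive leaves. Fewer than $W$ are left over. For each block, let $\nu$ be the lowest common ancestor of its leaves. We count the correctly answered pairs $(h,i)$, giving each pair weight $1/m$.

*The responder is strictly above $\nu$.* For fixed $i$, this responder is the same for all such $h$ in the block. Since $p_i\ge W$, its answer is correct for at most one of them. Over all blocks, the weight is at most $H/W$.

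*The responder is $\nu$ or below it.* The answers of this kind at leaf $h$ form a partial function of $i$, which we call a *pattern*. The pattern is determined by the product at $\nu$ and the position of $h$ relative to the boundary between the two subtrees of $\nu$. The block crosses that boundary, so there are at most $2KW$ patterns in total.

Fix a pattern. For each $h\in\{1,\dots,H\}$, consider the set of $i$ for which it equals $H-h-1$ modulo $p_i$. If $i$ belongs to the sets for $h\ne h'$, then $p_i\mid h-h'$. Two such sets therefore share at most $\log H$ elements. By Lemma 1, fewer than $2W$ of them have size at least $m/W$. Hence at most $4KW^2$ leaves have weight $1/W$ or more in this case. The other leaves contribute at most $H/W$.

The alarm rings on any given step with probability at most $1/H$. The probability of success is therefore at most

$$\frac2W+\frac{W+4KW^2}{H}.$$

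If this is at least $\varepsilon$, then $K\ge\varepsilon H/(8W^2)-1$. Since $W\le5/\varepsilon$, we obtain $K\ge\varepsilon^3H/200-1$. ∎

### B The Clock as a Memory

**Proof of Lemma 2.** Augment the state with a list of at most $c$ pairs $(m,r)$, where $m$ is a modulus and $r\in\mathbb Z_m$. There are polynomially many lists.

At a reading state with modulus $m$, the agent announces a residue $r$ along with its action. The transition is made as if $t\equiv r\pmod m$, and $(m,r)$ is appended to the list. Every step, including this one, decreases every stored residue by one. The goal states are those in which the original state is accepting and all stored residues are zero.

For each pair, $t-r$ is constant modulo $m$. All residues are therefore zero at $t=0$ exactly when all announcements were true. A false announcement earns nothing, so some optimal policy is truthful. Truthful policies are exactly the policies of the clock MDP. ∎

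**Proof of Lemma 3.** (a) The probability is at most $(1-\alpha)^{k^2W}\le e^{-k/2}\le1/k$.

(b) The agent stays fewer than $W$ times, so it is rejected with probability at most $\alpha W\le1/k$.

(c) The $W$ probabilities are proportional to $1,(1-\alpha),\dots,(1-\alpha)^{W-1}$. The largest is at least $1/W$. The smallest is at least $1-\alpha W\ge1-1/k$ times the largest. ∎

**Proof of Lemma 4.** The difference $t-t'$ is the duration of the pause plus two.

(a) We have $u\le H/M\le U$. The agent pauses for $u-2$ steps, so that $t'=uM$. Both conditions in Equation 3 then hold.

(b) Without an overrun, $t'$ lies in $[t-k^2U-2,\,t]$, which is contained in $[0,H]$. Call an integer in this interval an *anchor* if at least $|\mathcal Q|/k$ primes of $\mathcal Q$ divide it. A prime that divides two distinct anchors divides their difference, so there are at most $\log(k^2U+2)$ such primes. By Lemma 1 there are fewer than $2k$ anchors. They depend only on $t$, which is fixed before $p$ is drawn.

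For an anchor $a$, the integer $tM-a(M+1)$ is nonzero. Otherwise $M+1$, being coprime to $M$, would divide $t$. Its absolute value is at most $H^2$, so it has at most $2\log H$ prime factors. The probability that $p$ divides this integer for some anchor is at most $4k\log H/|\mathcal P|\le1/k$. This bounds the probability of passing when $t'$ is an anchor.

The time $t'$ is fixed before $q$ is drawn. If it is not an anchor, then $q\mid t'$ has probability less than $1/k$. ∎

**Proof of Theorem 2.** Apply the debate theorem to a PSPACE-complete language, with $\eta=\varepsilon/2$. Let $k$ be the least power of two that is at least $24(N+c)/\varepsilon$. Construct the clock MDP of Section 4.4.

*Size.* A state holds the current stage, the predicate, at most $c$ recorded bits, the primes $p$ and $q$, and a residue modulo $pb$. There are polynomially many such states. The horizon and all probabilities have polynomially many bits. Each path makes at most $2c$ readings, so Lemma 2 applies. Each path also contains at most $N+2c$ pauses and delays.

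*Preservation of bits.* Consider a run up to its first overrun, if it has one. Writing bit $i$ takes at most $k^2T_i$ steps. Reading it takes at most

$$k^2(T_{i+1}+1)+k^2U+4\le2k^2T_{i+1}$$

steps. Between the end of writing bit $j$ and the end of reading it, only bits $i>j$ are written and only bits $i\ge j$ are read. The time elapsed is at most

$$\sum_{i>j}k^2T_i+1+\sum_{i\ge j}2k^2T_{i+1}\le7k^2T_{j+1}.$$

In the same way, the whole procedure takes at most $7k^2T_1\le H/2$ steps. Thus Lemma 4 applies to every test.

Suppose that the test for bit $j$ has $t=u(M+1)$ for an integer $u$, where $M=T_{j+1}$. Since $b\mid M$, we have $t\equiv u\pmod b$. Since $T_j=bM$, the phase that is read is

$$\theta=\frac{u\bmod b}{b}=\frac{(t-u)\bmod T_j}{T_j}.$$

Also $u\le U\le T_{j+1}$, and so $|t_j-(t-u)|\le8k^2T_{j+1}=T_j/(2k)$. Hence $\theta$ is within $1/(2k)$ of $\theta_j$ on the circle. This has two consequences:

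- If the phase is not rejected, the recorded bit equals $x_j$.
- If $\theta_j$ is at least $2/k$ from both $0$ and $1/2$, the phase is not rejected.

*Inputs in the language.* The agent follows an optimal debate strategy. It uses each writing pause to set $\theta_j$ to $1/4$ or $3/4$. It uses each reading pause to make the time at stage 2 a multiple of $M+1$. The quotient is at least 3, because $t\ge H/2$ and $M\le H/b^2$. It then follows Lemma 4(a). There are three sources of loss.

- Rejections during pauses and overruns of delays have total probability at most $(N+2c)/k$.
- By Lemma 3(c), each of nature's phases is within $1/k$ of uniform in total variation, conditional on the past. The departure from fair coins costs at most $N/k$.
- Each of nature's phases is closer than $2/k$ to $0$ or $1/2$ with probability at most $8/k+2/T_j+1/k\le10/k$. The predicate is drawn independently and reads at most $c$ phases.

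The agent is therefore accepted with probability at least $1-\eta-(2N+12c)/k\ge1-\varepsilon$.

*Inputs outside the language.* Fix any policy. Let $v_j$ be the optimal continuation value of the debate after the written bits $x_1,\dots,x_j$. Set $v_j=0$ if a rejection or overrun occurs before these bits are all written. At a prover's bit, $v_j\le v_{j-1}$. At nature's bit, Lemma 3(c) gives

$$\mathbb E[v_j\mid\text{history before the delay}]\le v_{j-1}+1/k.$$

Thus $\mathbb E[v_N]\le\eta+N/k$. This bounds the probability that writing finishes without overrun and the written bits satisfy the predicate.

In any other accepting run, there is an overrun or a recorded bit differs from the written bit. Overruns have total probability at most $(N+2c)/k$. Without an overrun, a wrong bit requires a test to pass although $M+1$ does not divide $t$. By Lemma 4(b), this has probability at most $2c/k$. Acceptance therefore has probability at most $\eta+(2N+4c)/k\le\varepsilon$.

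*Two actions and fair coins.* Apply Lemma 2, and let the resulting MDP have $n$ states. All its probabilities are dyadic, with polynomially many bits. Replace each choice of action by a binary tree of choices. Sample each transition by revealing the bits of a uniform random number and comparing it with the cumulative probabilities. At each depth at most $n$ prefixes are undecided, so this needs polynomially many states. Pad with deterministic chains so that every original step takes the same number $\lambda$ of steps. Keep the original goal states and use horizon $\lambda H$. The value is unchanged. ∎

**Proof of Corollary 1.** Use the goal problems just constructed, before the conversion to fair coins. Given a circuit for a policy, we can sample the outcome of a run, with negligible error, in polynomial time with an NP oracle.

A run has polynomially many stages. Within a pause, a delay or an absorbing stage, only the stored residues change, and they are easily computed from $t$. The first time at which the circuit leaves a pause is found by binary search with the oracle. Rejection times and delays are geometric. They are sampled by binary search on their distribution functions, evaluated to polynomial precision by repeated squaring.

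A verifier can therefore receive a circuit and distinguish success probability at least $2\varepsilon$ from at most $\varepsilon$. Under the hypothesis, this gives $\mathrm{PSPACE}\subseteq\mathrm{MA}^{\mathrm{NP}}\subseteq\Sigma_3^p$. ∎

### C Total Reward

**Proof of Lemma 5.** All unspecified probability goes to an absorbing sink, and all unspecified rewards are zero. The positive state of the constant input pays $S$ and moves to the sink. The positive state of the input $t/L$ is absorbing and pays $S/L$ per step. The two negative input states move to the sink. This gives Equation 5 in layer zero. The gates are implemented as follows.

- For $z=\sum_rc_ry_r$, state $z^+$ moves with probability $|c_r|/C$ to $y_r^+$ if $c_r>0$, and to $y_r^-$ otherwise. State $z^-$ does the same with the signs exchanged.
- For $z=y_+$, state $z^+$ has two actions, which move with probability $1/C$ to $y^+$ and to $y^-$ respectively. State $z^-$ moves to $y^-$ with probability $1/C$.
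- For a moving average $z$ of $y$, state $z^\pm$ stays with probability $1-\alpha$, and moves to $y^\pm$ with probability $\alpha/C$.

Equation 5 holds at $t=0$. It follows for all $t$ by induction, on subtracting Equation 1 at $z^-$ from Equation 1 at $z^+$. For the second gate we use $\max(v,w)-w=(v-w)_+$. ∎

**Proof of Theorem 3.** Let $\varphi$ be a Boolean formula in $N\ge1$ variables. Define $f(x)=\varphi(x)$ for words of length $N$, and $f(x)=\mathrm{NOR}(f(x0),f(x1))$ for shorter words. Computing $f$ at the empty word is PSPACE-hard. Indeed, two levels of NOR take $\neg\psi$ to $\neg\exists x\forall x'\,\psi$, so the problem includes quantified Boolean formulae.

*Time intervals.* Let $L$ be a multiple of 8, to be chosen later, and let $L_j=8^{N-j}L$. For a word $x$ of length $j$, define the interval

$$Z_x=\sum_{i\le j}x_iL_i+\big[L_j/4,\;L_j/2\big].$$

We construct signals $y_j$ with values in $[0,1]$ such that $y_j=f(x)$ on $Z_x$, for every word $x$ of length $j$. Only times $1\le t\le L_0$ matter.

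The gates provide minima, absolute values, and $\operatorname{clip}(y)=y_+-(y-1)_+$. For $1\le j\le N$ and $0\le a\le L_0$, they also provide

$$D_{j,a}(t)=\operatorname{dist}(t-a,\;L_{j-1}\mathbb Z)/L_j.$$

To compute this, start with $u=|t-a|$ and apply $u\mapsto\min(u,B-u)$ for $B=L_0,L_0/2,\dots,L_{j-1}$, working in units of $L$. Each fold maps $[0,B]$ into $[0,B/2]$ and preserves the distance to $L_{j-1}\mathbb Z$. The final $u$ therefore equals that distance. Such folding is standard for rectifier networks (Telgarsky, 2016).

*Leaves.* If $x$ has length $N$ and $t\in Z_x$, then $D_{j,0}(t)\in[x_j,\,x_j+1/2]$. Hence $\operatorname{clip}(2D_{j,0}-1)=x_j$ on $Z_x$. We obtain $y_N$ by evaluating $\varphi$ on these clipped signals, using minimum for conjunction and $1-y$ for negation.

*Internal levels.* Given $y_j$, define the mask

$$\mu_j=\sum_{e\in\{0,1\}}\big(1-8D_{j,(e+3/8)L_j}\big)_+.$$

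In each period of length $L_{j-1}$, it consists of two triangular pulses of height one, both in the first quarter of the period. Each pulse sums to $L_j/8$ over the integers. For a word $x$ of length $j-1$, the pulses in the period containing $Z_x$ are supported on $Z_{x0}$ and $Z_{x1}$.

Let $z_j$ be the moving average of $\min(\mu_j,y_j)$ with rate $\alpha=4/L_{j-1}$, so that $\alpha L_j/8=1/16$. Put $\beta=(1-\alpha)^{L_{j-1}/2}$. Since $L_{j-1}\ge64$,

$$1/8<(15/16)^{32}\le\beta\le e^{-2}<1/7.$$

Take $t\in Z_x$. If $f(x0)=1$ or $f(x1)=1$, a complete pulse has entered the average within the last $L_{j-1}/2$ steps. Then $z_j(t)\ge\beta/16\ge1/128$.

Otherwise, only earlier periods contribute. The pulses from $i$ periods earlier are at least $iL_{j-1}$ steps old, so

$$z_j(t)\le\frac2{16}\sum_{i\ge1}\beta^{2i}\le\frac1{384}.$$

Thus $y_{j-1}=\operatorname{clip}(2-256z_j)$ equals $f(x)$ on $Z_x$, as required.

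Let the output signal be $w=2y_0-1$, in layer $\ell$. The size of the network, $\ell$ and $\log C$ are polynomial in the size of $\varphi$. None of them depends on $L$, because the linear gates involve only the ratios $L_j/L$. Set $H'=L_0/2+\ell$. By Lemma 5,

$$V_{H'}(w^+)-V_{H'}(w^-)=\pm SC^{-\ell},\tag{6}$$

and the sign gives the value of $f$ at the empty word.

*Bounded rewards.* Replace the state that pays $S$ once by a state that pays 1 per step and moves to the sink with probability $1/S$. If it is entered with $t$ steps remaining, the expected reward falls by between $0$ and $S(1-1/S)^t$.

Consider any policy started from $w^\pm$ with horizon $H'$. Every move other than a self-loop descends a layer or enters the sink. To enter the modified state with $t<H'-\ell$ steps remaining, the run must therefore have left a moving-average state within the preceding $\ell$ steps. All rates are at most $1/L$, so this has probability at most $\ell/L$ for each such $t$. The total expected loss is at most

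$$\frac{\ell}{L}\sum_{t\ge0}S(1-1/S)^t+S(1-1/S)^{H'-\ell}\le\frac{(\ell+1)S^2}{L}.$$

Here we used $(1-1/S)^t\le S/t$ and $H'-\ell\ge L$.

Choose $L=8(\ell+1)C^\ell S$. Each optimal value then falls by at most $SC^{-\ell}/8$. The difference in Equation 6 keeps its sign, and its magnitude is at least $\tfrac78SC^{-\ell}$.

*The gap.* Add a start state whose two actions lead to $w^+$ and $w^-$, and set $H=H'+1$. Then $H\le L_0=S\Gamma$, where $\Gamma=8^{N+1}(\ell+1)C^\ell$ does not depend on $S$. Choose $S=\Gamma^{\lceil2/\delta\rceil}$, which has polynomially many bits. Then

$$H^{1-\delta}\le\frac{S\Gamma}{S^\delta}\le\frac S\Gamma\le\frac{SC^{-\ell}}{64}.$$

The two actions therefore differ in value by more than $2H^{1-\delta}$, and the better one gives the value of $f$ at the empty word. Approximating $V_{H'}(w^+)$ and $V_{H'}(w^-)$ within $(H')^{1-\delta}$ would identify it. ∎
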